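# Laplacian Pyramids Attain Minimax Rates at Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian pyramid estimates a regression function by repeatedly applying a Gaussian local average to the residuals while shrinking the bandwidth geometrically. On scattered data, schemes of this kind are observed to converge faster than a single average, but a proof has been missing. We show that the pyramid attains any prescribed order of approximation once the ratio of consecutive bandwidths is close enough to one. It therefore reaches the minimax rate for any given Hölder smoothness in $O(\log n)$ rounds, both pointwise and uniformly. The design density needs no smoothness, and the guarantee holds up to the boundary and on fractal supports. We also prove a matching lower bound. On a fractal design class covered by the upper bound, every linear scheme built from Gaussian averages with bounded step sizes needs $\Omega(\log n)$ rounds to improve on the Lipschitz exponent. For bounded densities on an interval, no fixed number of rounds improves on it.

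## 1 Introduction

Local averaging predicts the response at a query by a weighted mean of nearby labels. With Gaussian weights, it is the Nadaraya–Watson estimator, a form of Shepard's method, and the operation performed by a softmax attention head. In general it reproduces only constants. Near a boundary, or under an irregular design, its bias is of first order in the bandwidth however smooth the target may be.

The classical remedy is to smooth the residuals and add the result to the fit. One such correction is twicing (Tukey, 1977), and its repetition is $L_2$ boosting (Bühlmann & Yu, 2003). Shrinking the bandwidth between corrections goes back to Cressman (1959). The version with Gaussian weights and geometric bandwidths is known in machine learning as the *Laplacian pyramid* (Rabin & Coifman, 2012). It uses only pairwise distances and solves no linear system.

Whether the multiscale corrections improve the order of accuracy on scattered data has remained open. Leeb (2019) studies convergence at the sample points and stability of the extension. Hubbert & Levesley (2016) and Franz & Wendland (2023) analyze multilevel schemes on regular grids. For scattered sites, Sharon et al. (2022) observe that a multilevel Shepard method competes with methods that reproduce quadratics. Their bound gives only about the single-level rate, and they ask whether an improvement can be proved.

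A related question concerns the number of rounds, or *depth*, needed for optimal estimation. Boosted splines are minimax optimal after polynomially many rounds (Bühlmann & Yu, 2003; Cornillon et al., 2011). Park et al. (2009) show that a constant number of Nadaraya–Watson rounds suffices for smoothness $\alpha$ in one dimension. Their result is restricted to interior points and to design densities of smoothness $\alpha-1$. Higher-order guarantees for graph Laplacian regression likewise assume a smooth density and boundary conditions (Green et al., 2023). Transformers can reach minimax rates by building local polynomial features (Ching et al., 2026). This leaves open what depth suffices when averaging is the only operation.

**Contributions.** We address both questions for Gaussian weights.

1. We prove that the Laplacian pyramid approximates $\alpha$-Hölder functions on scattered data with uniform error $O(h^\alpha)$, where $h$ is the final bandwidth. This holds for every $\alpha$, provided the bandwidth ratio exceeds a threshold depending on $\alpha$ (Theorem 4.1).
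2. We deduce the minimax rates, without additional logarithmic factors, at depth $O(\log n)$ (Theorem 4.2).
3. We show that this order of depth cannot be improved in general, even for arbitrary bandwidths and combinations of averages (Theorem 5.1). We also show that the constant depth of Park et al. (2009) is impossible for densities that are only bounded above and below (Theorem 5.2).

## 2 Background and Problem Setup

**Regression model.** We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $X_i\sim P$ and $Y_i=f(X_i)+\xi_i$. The noise satisfies $\mathrm E[\xi_i\mid X_i]=0$ and $\mathrm E[\xi_i^2\mid X_i]\le\sigma^2$. The target $f$ lies in the Hölder space $C^\alpha(\mathbb R^d)$.

**Regular designs.** Fix $0<k\le d$ and $c_0\in(0,1)$. Let $\Omega\subset\mathbb R^d$ be compact and let $\mu$ be a finite measure on $\Omega$. We call $(\Omega,\mu)$ *$r$-regular* if, for every $x\in\Omega$:

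- **(R1)** $c_0t^k\le\mu(B(x,t))\le t^k/c_0$ for $r\le t\le1$.
- **(R2)** For each unit vector $w$ and each $0<t\le1$, some $y\in\Omega\cap B(x,t)$ has $|\langle w,y-x\rangle|\ge c_0t$.

Condition (R2) is the non-flatness condition associated with Markov's inequality (Jonsson & Wallin, 1984). Let $\mathcal P(k,c_0)$ be the set of probability measures $P$ with support $\Omega\subset[-1,1]^d$ such that $(\Omega,P)$ is $r$-regular for all $r>0$.

A density bounded above and below on a Lipschitz domain is regular with $k=d$. The empirical measure of a quasi-uniform point set in such a domain is $r$-regular with $r$ proportional to its fill distance. Section B.5 gives a fractal example.

**The pyramid.** Let $\kappa_h(x)=e^{-|x|^2/(2h^2)}$ and define
$$
K_hu(x)=h^{-k}\!\int\kappa_h(x-y)u(y)\,d\mu(y),\qquad s_h=K_h1,\qquad S_hu=\frac{K_hu}{s_h}.
$$
For an integer $T$, set $h_l=2^{-l/T}$, so the bandwidth halves every $T$ rounds. We write $K_l,s_l,S_l$ when $h=h_l$. With $\mu$ the empirical measure of the design, the pyramid is
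$$
\hat f_0=0,\qquad \hat f_{l+1}=\hat f_l+S_l(Y-\hat f_l).\tag{1}
$$
Here $Y$ is viewed as a function on the design points. The factor $h^{-k}$ cancels in $S_h$, so (1) does not involve $k$.

For noiseless labels from a function $u$, the residuals satisfy $e_0=u$ and $e_{l+1}=(I-S_l)e_l$. We call rounds $jT,\dots,(j+1)T-1$ the $j$th *block* and put
$$
\Phi_{j,J}=(I-S_{JT-1})\cdots(I-S_{jT}),\qquad \Phi_{J,J}=I.
$$

**Norms.** We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$, and $\|\cdot\|_\Omega$ for the supremum norm on $\Omega$. For a function $b$ on $\Omega$, let $\|b\|_{m,h}$ be the infimum of $\max_{|a|\le m}h^{|a|}\sup|\partial^a\tilde b|$ over all extensions $\tilde b\in C^m(\mathbb R^d)$.

The reproducing kernel Hilbert space $\mathcal H_h$ of $h^{-k}\kappa_h$ satisfies
$$
\|F\|_{\mathcal H_h}^2=c_d\,h^{k-d}\!\int e^{h^2|\omega|^2/2}|\widehat F(\omega)|^2d\omega,\qquad
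\langle u,F\rangle_\mu=\langle K_hu,F\rangle_{\mathcal H_h}.\tag{2}
$$
All constants may depend on $d$, $k$ and $c_0$, but not otherwise on the design.

## 3 Slow Annealing Removes Smooth Residuals

We first show that the residual of a smooth function decays like an arbitrarily high power of the bandwidth. Each round is a contraction, but in a norm that changes with the bandwidth. The difficulty is to exclude a residual that is carried from scale to scale while remaining almost invisible to the current kernel.

**Each round dissipates energy.** The operator $S_l$ is self-adjoint on $L^2(s_l\mu)$. Its spectrum lies in $[0,1]$, because the kernel is positive definite and the weights are nonnegative and sum to one (Di Marzio & Taylor, 2008; Cornillon et al., 2011). Hence
$$
\int e_{l+1}^2s_l\,d\mu\le\int e_l^2s_l\,d\mu-\|K_le_l\|_{\mathcal H_{h_l}}^2.\tag{3}
$$
Consecutive normalizers differ by $O(1/T)$. Every block therefore contains a round at which $K_le_l$ is smaller than the block's initial residual by a factor of order $T^{-1/2}$.

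**Corrections are smooth multiples of kernel expansions.** For $jT\le l\le(j+1)T$, let
$$
G_{j,l}=\sum_{p=jT}^{l-1}K_pe_p,\qquad b_p=T\Big(\frac1{s_{p-1}}-\frac1{s_p}\Big).
$$
Since $e_p-e_{p+1}=(G_{j,p+1}-G_{j,p})/s_p$, summation by parts gives
$$
e_{jT}-e_l=\frac{G_{j,l}}{s_l}+\frac1T\sum_{p=jT+1}^{l}b_pG_{j,p}.\tag{4}
$$
Relative to the initial residual, each $G_{j,p}$ has norm $O(1)$ in $L^2(\mu)$ and $O(\sqrt T)$ in its Hilbert space. The factors $\sqrt T$ and $T^{-1/2}$ balance, so the Cauchy–Schwarz inequality gives no decay. The next lemma shows that any fixed gap between bandwidths breaks the balance.

**Lemma 3.1 (Almost orthogonality).** *Fix an integer $m\ge1$, $\lambda\in(1,2]$ and $\varepsilon\in(0,1)$. There are $T_0$ and $r_0>0$ with the following property. Let $T\ge T_0$ and $h\le1$, and let $(\Omega,\mu)$ be $r_0h$-regular. Suppose $\|e\|_\mu\le1$ and $\|K_he\|_{\mathcal H_h}\le T^{-1/2}$. Then, for all $b$ and all $G\in\mathcal H_{\lambda h}$,*
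$$
|\langle e,bG\rangle_\mu|\le\varepsilon\,\|b\|_{1,h}\Big(\|G\|_\mu+T^{-1/2}h^m\|\nabla^mG\|_{\mathcal H_{\lambda h}}\Big).
$$

The residual is the initial function minus all past corrections. The lemma thus makes it nearly orthogonal to itself, which forces it to be small.

**Theorem 3.2 (Decay of smooth residuals).** *For every integer $\beta\ge1$ there are $T_0$, $r_0>0$ and $M$ such that the following holds. If $T\ge T_0$ and $(\Omega,\mu)$ is $r_02^{-J}$-regular, then every $u$ in the Sobolev space $H^{\beta+2d+1}(\mathbb R^d)$ satisfies*
$$
\|\Phi_{0,J}u\|_\mu\le M2^{-\beta J}\|u\|_{H^{\beta+2d+1}}.
$$

## 4 From Residual Decay to Minimax Rates

The exponent in Theorem 3.2 is arbitrary, so it absorbs the polynomial loss in passing from $L^2(\mu)$ to the supremum norm. The same decay controls the noise. Noise fitted at a coarse scale is a smooth function, which later rounds remove.

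**Theorem 4.1 (Approximation of arbitrary order).** *For every $\bar\alpha>0$ there are $T_0$ and $r_0>0$ such that the following holds for $T\ge T_0$ and $0<\alpha\le\bar\alpha$. Let $\mu$ be the empirical measure of distinct points $X_1,\dots,X_n\in\Omega$, let $h=2^{-J}$, and suppose $(\Omega,\mu)$ is $r_0h$-regular. Write $\hat f_{TJ}(x)=\sum_iw_i(x)Y_i$. Then, for all $x\in\Omega$ and $f\in C^\alpha(\mathbb R^d)$,*
$$
\Big|f(x)-\sum_iw_i(x)f(X_i)\Big|\le Ch^\alpha\|f\|_{C^\alpha},\qquad
\sum_i|w_i(x)|\le C,\qquad \max_i|w_i(x)|\le\frac{C}{nh^k},
$$
*where $C$ depends on $\alpha$, $\bar\alpha$ and $T$, but not on $n$ or $J$.*

For quasi-uniform sites, $h$ may be taken proportional to the fill distance. This answers the acceleration question affirmatively for Gaussian weights on a common set of sites. The three bounds are the ones satisfied by local polynomial weights, and they have the same statistical consequences.

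**Theorem 4.2 (Minimax rates at logarithmic depth).** *For every $\bar\alpha>0$ there is $T_0$ such that the following holds for each fixed $T\ge T_0$ and $0<\alpha\le\bar\alpha$, uniformly over $P\in\mathcal P(k,c_0)$ and $\|f\|_{C^\alpha}\le1$. If $2^J\asymp n^{1/(2\alpha+k)}$, then*
$$
\sup_{x\in\Omega}\mathrm E\big(\hat f_{TJ}(x)-f(x)\big)^2\le Cn^{-2\alpha/(2\alpha+k)}.
$$
*If the noise is conditionally $\sigma$-sub-Gaussian and $2^J\asymp(n/\log n)^{1/(2\alpha+k)}$, then*
$$
\mathrm E\|\hat f_{TJ}-f\|_\Omega^2\le C(\log n/n)^{2\alpha/(2\alpha+k)}.
$$
*In both cases the depth is $TJ=O(\log n)$.*

These rates are minimax under Gaussian noise, since the usual bump constructions use only (R1) (Stone, 1982; Tsybakov, 2009, Chapter 2). One schedule serves every $\alpha\le\bar\alpha$ and every $n$. Only the stopping round changes.

**Remark 4.3 (Attention without feed-forward layers).** A normalized attention layer performs a row-normalized residual update, as Kang et al. (2026) show for Gaussian process regression. To implement (1), use tokens $(x,|x|^2,1,e)$, with $e=Y_i$ for context tokens and $e=0$ for the query. At layer $l$, let each token attend to the context with logits $(\langle x,x'\rangle-|x'|^2/2)/h_l^2$ and add the averaged value $-e'$ to its last coordinate. After $L$ layers the query holds $-\hat f_L(x)$. Theorem 4.2 therefore applies to a single-head attention network of width $d+3$ whose layer weights do not depend on $n$.

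## 5 Logarithmic Depth Is Necessary

**Averaging schemes.** An *averaging scheme* of depth $L$ is an estimator given by a finite sum
$$
\hat f=\sum_w\gamma_w\,S_{h_{w,\ell_w}}\cdots S_{h_{w,1}}Y,\qquad 1\le\ell_w\le L.\tag{5}
$$
The coefficients and bandwidths are arbitrary. They may depend on $n$ and on the design class, but not on the sample. We call $\Gamma=\sum_w|\gamma_w|$ the *mass* of the scheme.

Boosting with any bandwidth sequence and step sizes in $[-B,B]$ has $\Gamma\le(1+B)^L$. Momentum methods and a fixed number of parallel heads with bounded mixing weights also give $\Gamma=e^{O(L)}$.

**Theorem 5.1 (Depth lower bound).** *Let $d=2$, $k=\log3/\log5$ and $f(x)=x_2$, with standard Gaussian noise. There are absolute constants $c_0,c_1>0$ such that the following holds for each $\varepsilon\in(0,1/10]$ and all large $n$. If an averaging scheme satisfies*
$$
\sup_{P\in\mathcal P(k,c_0)}\ \sup_{x\in\Omega}\mathrm E\big(\hat f(x)-f(x)\big)^2\le n^{-2/(2+k)-2\varepsilon},
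$$
*then $L+\log(1+\Gamma)\ge c_1\varepsilon\log n$.*

For this class and every $\alpha>1$, the least depth at which boosting with bounded steps is minimax optimal is therefore $\Theta(\log n)$. The proof compresses the design vertically by a complex factor $z$ and continues the estimator analytically to $z=0$, where the vertical direction is invisible.

The theorem also shows that the bandwidth ratio must approach one as the smoothness grows. The estimator in Theorem 4.2 has $L\asymp T\log n/(2\alpha+k)$ and $\Gamma\le2^L$. For $\alpha\ge7$ we may take $\varepsilon=1/10$, which gives $T\ge c\alpha$.

**Bounded densities also need growing depth.** The obstruction to constant depth is already present on an interval.

**Theorem 5.2 (Constant depth saturates).** *Let $d=1$ and $f(x)=x$, with standard Gaussian noise. Fix $L$, $B$ and $\varepsilon>0$. For all large $n$, consider any averaging scheme with depth at most $L$, at most $L$ distinct bandwidths, and $\Gamma\le B$. There is a design density on $[-1,1]$ with values in $[1/6,2]$ for which*
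$$
\sup_{x\in[-1,1]}\mathrm E\big(\hat f(x)-f(x)\big)^2>n^{-2/3-2\varepsilon}.
$$

## 6 Discussion

Repeated local averaging can exploit any order of smoothness without polynomial features or a smooth design. Each halving of the bandwidth costs a constant number of rounds, and this logarithmic total is optimal in the worst case.

The results have three limitations. First, $T_0$ comes from a compactness argument and is not explicit, so we do not determine the order attained at a particular ratio such as $1/2$. Second, the logarithmic lower bound uses a fractal design. For bounded densities, our results place the optimal depth between $\omega(1)$ and $O(\log n)$. Third, we use Gaussian weights and the same sites in every round. The formulation of Sharon et al. (2022), with compactly supported weights and a separate point set at each level, is not covered. Neither are lower-dimensional smooth manifolds, which violate (R2).

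## A Auxiliary Lemmas

Constants $c$ and $C$ may change between occurrences and may depend on orders of differentiation. They do not depend on $T$ until Section B.3.

Fix a real Schwartz function $\rho$ whose Fourier transform is supported in the unit ball and equals one near the origin. Put $\rho_h=h^{-d}\rho(\cdot/h)$.

We often reduce to unit bandwidth by dilation. If $(\Omega,\mu)$ is $rh$-regular with $h\le1$, then $\Omega/h$, equipped with $h^{-k}$ times the image of $\mu$, is $r$-regular. The norms $\|\cdot\|_\mu$ and $\|\cdot\|_{\mathcal H_{\lambda h}}$ change by the same factor.

### A.1 Kernel Estimates

**Lemma A.1.** *Let $(\Omega,\mu)$ be $h_l$-regular and let $q\in\{1,2,\infty\}$.*

*(a) Within distance $h_l$ of $\Omega$, we have $c\le s_l\le C$ and*
$$
|\partial^aS_lw|\le Ch_l^{-|a|-k/q}\|w\|_{L^q(\mu)}.
$$
*Moreover, $\|S_lw\|_{m,h_l}\le Ch_l^{-k/q}\|w\|_{L^q(\mu)}$.*

*(b) For $l\ge1$, the functions $s_l$, $1/s_l$, $T(s_l-s_{l-1})$ and $b_l$ have $\|\cdot\|_{m,h_l}\le C$.*

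*Proof.* By (R1), every cube of side $h_l$ has mass at most $Ch_l^k$. Both $\partial^a(h^{-k}\kappa_h)(x)$ and its derivative in $\log h$ are bounded by $Ch^{-k-|a|}e^{-|x|^2/(4h^2)}$. Summing over cubes and applying Hölder's inequality gives, on all of $\mathbb R^d$,
$$
|\partial^aK_lw|\le Ch_l^{-|a|-k/q}\|w\|_{L^q(\mu)},\qquad |\partial^a(s_l-s_{l-1})|\le Ch_l^{-|a|}/T.
$$
The lower bound in (R1) gives $s_l,s_{l-1}\ge c$ within distance $h_l$ of $\Omega$, so the quotient rule applies there. To obtain global extensions, multiply by a cutoff that is supported in this neighborhood, equals one on $\Omega$, and has derivatives of size $O(h_l^{-|a|})$. ∎

We record three consequences of (2). For $h<H$,
$$
h^m\|\nabla^mF\|_{\mathcal H_h}\le C(h/H)^{m-d}(1-h^2/H^2)^{-m/2}\|F\|_{\mathcal H_H}.\tag{6}
$$
Next let $\lambda\in[1,3]$. If $b$ is bounded with Fourier support in $B(0,R)$, and $F\in L^2$ has Fourier support in $B(0,D)$, then
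$$
\|bF\|_{\mathcal H_\lambda}\le Ce^{\lambda^2(D+R)^2/4}\|b\|_\infty\|F\|_{L^2}.\tag{7}
$$
Finally, let $F^{(p)}$ be the part of $F$ with frequencies $p\le|\omega|<p+1$. Then
$$
\|F^{(p)}\|_{L^2}\le Ce^{-\lambda^2p^2/4}\|F\|_{\mathcal H_\lambda}.\tag{8}
$$
For $p\ge1$, the norm on the right of (8) may be replaced by $\|\nabla^mF\|_{\mathcal H_\lambda}$.

**Lemma A.2 (Old corrections are smooth).** *Let $H\ge4h$, $\|b\|_{m,H}\le1$ and $G\in\mathcal H_H$. Then $bG=v+g$ on $\Omega$, where $g\in\mathcal H_{2h}$ and*
$$
\|v\|_\mu\le C(h/H)^m\|G\|_\mu,\qquad h^m\|\nabla^mg\|_{\mathcal H_{2h}}\le C(h/H)^{m-d}\|G\|_{\mathcal H_H}.
$$

*Proof.* Take $h=1$, extend $b$, and put $b'=b*\rho$ and $g=b'G$. The moments of $\rho$ of positive order vanish, so $|b-b'|\le CH^{-m}$. This bounds $v=(b-b')G$.

For $|a|\le m$, the function $\partial^ab'$ has Fourier support in the unit ball and is bounded by $CH^{-|a|}$. By (7) and (8),
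$$
\|(\partial^ab')F\|_{\mathcal H_2}\le CH^{-|a|}\sum_{p\ge0}e^{(p+2)^2-9p^2/4}\|F\|_{\mathcal H_3}\le CH^{-|a|}\|F\|_{\mathcal H_3}.
$$
Apply this to each term in the Leibniz expansion of $\nabla^mg$. By (6), $\|\nabla^{m-|a|}G\|_{\mathcal H_3}\le CH^{d-m+|a|}\|G\|_{\mathcal H_H}$, which gives the second bound. ∎

### A.2 Unique Continuation from the Design

**Lemma A.3.** *For every integer $m\ge1$ and every $\eta>0$ there are $C_\eta$ and $r_0>0$ with the following property. Let $(\Omega,\mu)$ be $r_0$-regular and let $z\in\Omega$. Let $G$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with*
$$
|\nabla^mG(x+\mathrm iy)|\le v\,e^{|y|^2}(1+|x-z|)^d\qquad(x,y\in\mathbb R^d)
$$
*for some $v\ge0$. Then*
$$
\sup_{x\in\mathbb R^d}\frac{|G(x)|}{(1+|x-z|)^{m+d+1}}\le\eta v+C_\eta\|G\,1_{B(z,1)}\|_\mu.
$$

*Proof.* Suppose not. After translating and normalizing, we obtain $(1/j)$-regular pairs $(\Omega_j,\mu_j)$ with $z=0$, and functions $G_j$ for which the supremum equals one, $v_j\le1/\eta$, and $\|G_j1_{B(0,1)}\|_{\mu_j}\to0$.

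Let $\pi_j$ be the Taylor polynomial of $G_j$ at zero of degree $m-1$. At $\zeta=x+\mathrm iy$,
$$
|G_j(\zeta)-\pi_j(\zeta)|\le C\eta^{-1}|\zeta|^me^{|y|^2}(1+|x|)^d.
$$
Hence the $\pi_j$ are uniformly bounded on the real unit ball and have uniformly bounded coefficients. It follows that the $G_j$ are locally uniformly bounded on $\mathbb C^d$. They are also $O((1+|x|)^{m+d})$ on $\mathbb R^d$, uniformly in $j$, so the suprema are attained in a fixed ball. By Montel's theorem, a subsequence converges locally uniformly to an entire function $G\not\equiv0$.

Pass to a further subsequence along which $\Omega_j\cap B(0,1)$ converges in Hausdorff distance. Let $A$ be the part of the limit inside the open unit ball, so that $0\in A$. If $G(a)\ne0$ for some $a\in A$, then (R1) keeps $\|G_j1_{B(0,1)}\|_{\mu_j}$ away from zero. Thus $G$ vanishes on $A$.

Condition (R2) passes to the limit. For $a\in A$, a unit vector $w$ and small $t$, some $a'\in A$ has $|a'-a|\le t$ and $|\langle w,a'-a\rangle|\ge c_0t$. If a smooth function $F$ vanishes on $A$, choosing $w$ parallel to $\nabla F(a)$ gives $c_0t|\nabla F(a)|=O(t^2)$. So $\nabla F$ also vanishes on $A$. By induction, all derivatives of $G$ vanish at zero, contradicting $G\not\equiv0$. ∎

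### A.3 Averaging on a Lipschitz Graph

Let $P_0$ be a probability measure on $[-1,1]$ satisfying (R1) at all scales with $k\le1$. Let $\varphi$ be a real $3$-Lipschitz function on its support. For $z\in\mathbb C$, let $S^z_h$ be the normalized average with respect to $P_0$ with kernel
$$
\kappa^z(x,y)=\exp\Big(-\frac{(x-y)^2+z^2(\varphi(x)-\varphi(y))^2}{2h^2}\Big).
$$
Given a scheme (5), let $F^z$ be the operator built from the $S^z_h$. Let $\hat S_h^z$ and $\hat F^z$ be the versions based on $n$ i.i.d. points from $P_0$. All functions below are considered on the support of $P_0$.

**Lemma A.4.** *There is $z_0\in(0,1/12]$, depending only on the constants in (R1), such that:*

*(a) For $|z|\le2z_0$ and all $h>0$, the operator $S_h^z$ is well defined and holomorphic in $z$, and $\operatorname{Lip}(S^z_hu)\le C\operatorname{Lip}(u)$.*

*(b) For real $z\in[0,z_0]$,*
$$
\mathrm E\sup_x|\hat F^zu(x)-F^zu(x)|\le\Gamma C^L\operatorname{Lip}(u)\sqrt{\log n/n}.
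$$

*Proof.* Assume $\operatorname{Lip}(u)=1$ and put $\bar h=\min(h,1)$.

(a) For $|z|\le1/6$ we have $|\kappa^z-\kappa^0|\le C|z|^2e^{-(x-y)^2/(4h^2)}$. By (R1), for small $z_0$ the denominator has modulus at least $c\bar h^k$. This gives holomorphy.

The normalized kernel $p_x(y)$ is then bounded by $C\bar h^{-k}e^{-(x-y)^2/(8h^2)}$. Hence $|S^z_hu-u|\le C\bar h$, which proves the Lipschitz estimate for $|x-x'|>h$. For $|x-x'|\le h$, the difference $p_x(y)-p_{x'}(y)$ obeys the same kernel bound multiplied by $|x-x'|/h$. The estimate then follows from
$$
S^z_hu(x)-S^z_hu(x')=\int\big(p_x(y)-p_{x'}(y)\big)\big(u(y)-u(x)\big)\,dP_0(y).
$$

(b) Let $D_n\ge1/(2n)$ be the Kolmogorov distance between the empirical measure and $P_0$. We claim that
$$
|\hat S^z_hu-S^z_hu|\le CD_n\sqrt{\log n}\quad\text{for all }h>0.
$$
Put $h_*=(C_1D_n)^{1/k}$ with $C_1$ large. If $h_*\ge1$ the claim is trivial. Otherwise $h_*\le C_1D_n$.

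Suppose $h\ge h_*$. Extend $u$ and $\varphi$ to $[-1,1]$ with the same Lipschitz constants. As functions of $y$, the kernel $\kappa^z(x,y)$ has total variation at most $C$, and $\kappa^z(x,y)(u(y)-u(x))$ has total variation at most $C\bar h$. Sampling therefore changes the denominator by at most $CD_n$, which is less than half its value. It changes the centered numerator by at most $C\bar hD_n$. The ratio changes by at most $C\bar h^{1-k}D_n\le CD_n$.

Suppose $h<h_*$. Some sample point lies within $h_*$ of $x$, so the points farther than $Ch_*\sqrt{\log n}$ have total weight at most $1/n$. Both averages are then within $Ch_*\sqrt{\log n}+2/n$ of $u(x)$. This proves the claim.

Now telescope each product in (5), placing population operators on the right and empirical operators on the left. The former are controlled by (a), and the latter are contractions in supremum norm. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathrm ED_n\le Cn^{-1/2}$, which completes the proof. ∎

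## B Proof of Main Theorems

### B.1 Proof of Lemma 3.1

By dilation and homogeneity, take $h=1$ and $\|b\|_{1,1}=1$. Write $N=\|\nabla^mG\|_{\mathcal H_\lambda}$.

**Step 1 (A band-limited multiplier that decays away from the design).** Extend $b$ and multiply it by $(1-\operatorname{dist}(\cdot,\Omega))_+$. Convolve the result with $\rho_{1/R}$ to obtain $b'$. For $R=R(\varepsilon)$ large,
$$
\|b-b'\|_\Omega\le\varepsilon/2,\qquad |b'(x)|\le C(1+\operatorname{dist}(x,\Omega))^{-m-2d-1},
$$
and $b'$ has Fourier support in $B(0,R)$. By (2) and the assumptions on $e$,
$$
|\langle e,bG\rangle_\mu|\le\tfrac\varepsilon2\|G\|_\mu+T^{-1/2}\|b'G\|_{\mathcal H_1}.\tag{9}
$$

**Step 2 (High frequencies).** For an integer $D\ge1$, let $G^{<}=G-\sum_{p\ge D}G^{(p)}$. Apply (7) to $b'G^{<}$ and to each $b'G^{(p)}$. Using (8) and
$$
\|b'G^<\|_{L^2}\le\|b'G\|_{L^2}+C\sum_{p\ge D}\|G^{(p)}\|_{L^2},
$$
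we obtain
$$
\|b'G\|_{\mathcal H_1}\le Ce^{(D+R)^2/4}\|b'G\|_{L^2}+CN\sum_{p\ge D}e^{(p+1+R)^2/4-\lambda^2p^2/4}.
$$
Since $\lambda>1$, we can fix $D$ so that the last term is at most $\varepsilon N/2$.

**Step 3 (Low frequencies).** By (2), $\nabla^mG=e^{-|\cdot|^2}*V$ for a tensor-valued function $V$ with $\|V\|_{L^2}\le CN$. Let $Z$ be a maximal $1$-separated subset of $\Omega$, and put
$$
v_z^2=\int|V(w)|^2(1+|w-z|)^{-2d}dw.
$$
Then $\sum_{z\in Z}v_z^2\le CN^2$. The function $G$ is entire, and the Cauchy–Schwarz inequality gives
$$
|\nabla^mG(x+\mathrm iy)|\le Cv_ze^{|y|^2}(1+|x-z|)^d.
$$
Every $x\in\mathbb R^d$ has some $z\in Z$ with $|x-z|\le\operatorname{dist}(x,\Omega)+1$. For this $z$, Lemma A.3 yields
$$
|b'(x)G(x)|\le C(1+|x-z|)^{-d}\big(\eta v_z+C_\eta\|G1_{B(z,1)}\|_\mu\big).
$$
Square this bound, sum over $z$ and integrate over $x$. The balls $B(z,1)$ have bounded overlap, so
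$$
\|b'G\|_{L^2}\le C\eta N+CC_\eta\|G\|_\mu.
$$

Choose $\eta$ small in terms of $D$, $R$ and $\varepsilon$. This fixes $r_0$ and gives $\|b'G\|_{\mathcal H_1}\le\varepsilon N+C'\|G\|_\mu$, with $C'$ independent of $T$. Substituting into (9) proves the lemma for $T\ge(2C'/\varepsilon)^2$. ∎

### B.2 Proof of Theorem 3.2

Let $m=\beta+d+1$, assume $\|u\|_{H^{m+d}}=1$, and put $e_0=u$ and $a_j=\|e_{jT}\|_\mu$. Sobolev embedding on unit cubes gives $\|v\|_\mu\le C_0\|v\|_{H^d}$ for all $v$, with $C_0\ge1$.

We will choose, in this order, an integer $\Delta\ge2$, a number $\delta\le1/4$, a number $\varepsilon$, and finally $T_0\ge1/\delta$ and $r_0$. Set $M=C_02^\Delta$.

**Step 1 (Bounds within a block).** By Lemma A.1, $c\le s_l\le C$ and $s_{l+1}\le(1+C/T)s_l$ on $\Omega$. Iterating (3) gives
$$
\|e_{l'}\|_\mu\le C\|e_l\|_\mu\quad(l\le l'\le l+T),\qquad
\sum_{l\text{ in block }j}\|K_le_l\|^2_{\mathcal H_{h_l}}\le Ca_j^2.\tag{10}
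$$
Since $K_pe_p=s_p(e_p-e_{p+1})$, summation by parts gives
$$
G_{j,l}=s_{jT}e_{jT}-s_le_l+\sum_{p=jT}^{l-1}(s_{p+1}-s_p)e_{p+1}.
$$
Consequently, for $jT\le l'\le l\le(j+1)T$,
$$
\|G_{j,l}\|_\mu\le Ca_j,\qquad \|G_{j,l}-G_{j,l'}\|_{\mathcal H_{h_l}}\le C\sqrt{l-l'}\,a_j.\tag{11}
$$
The second bound follows from (10), the Cauchy–Schwarz inequality, and (6) with no derivatives. In particular, $\|G_{j,l}\|_{\mathcal H_{h_l}}\le C\sqrt T\,a_j$.

**Step 2 (Induction and choice of a round).** We prove $a_j\le M2^{-\beta j}$ by induction. It holds for $j=0$. Suppose it holds up to some $j<J$, and put $A=M2^{-\beta j}$.

By (10), the second half of block $j$ contains a round $l$ with $\|K_le_l\|_{\mathcal H_{h_l}}\le CAT^{-1/2}$. Put $h=h_l$. Then $e=e_l/(CA)$ satisfies the assumptions of Lemma 3.1, and
$$
a_{j+1}^2\le C\langle e_l,s_le_l\rangle_\mu\le CA\,|\langle e,s_le_l\rangle_\mu|.\tag{12}
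$$
Let $j'=\max(j-\Delta,0)$. We split $e_l$ into the old residual $e_{j'T}$ and the corrections made since.

**Step 3 (The old residual).** By (4) and Lemma A.1(b), the correction from a block $i<j'$ is a combination of terms $bG$ with coefficients summing to two. Each term has a scale $H\in[2^{-i-1},2^{-i}]$ such that $H\ge4h$ and
$$
\|b\|_{m,H}\le C,\qquad \|G\|_\mu+T^{-1/2}\|G\|_{\mathcal H_H}\le C2^{\beta(j-i)}A.
$$
Decompose each term by Lemma A.2.

Also write $u=(u-u*\rho_h)+u*\rho_h$. These parts satisfy
$$
\|u-u*\rho_h\|_\mu\le Ch^m\le C2^{-\Delta}A,\qquad
h^m\|\nabla^m(u*\rho_h)\|_{\mathcal H_{2h}}\le Ch^{m-d}\le CA.
$$
Because $m-d=\beta+1$, the sums over $i<j'$ are geometric. We obtain $e_{j'T}=v+g$ on $\Omega$, where
$$
\|v\|_\mu\le C2^{-\Delta}A,\qquad h^m\|\nabla^mg\|_{\mathcal H_{2h}}\le C\sqrt T A,\qquad
\|g\|_\mu\le a_{j'}+\|v\|_\mu\le C2^{\beta\Delta}A.
$$
Apply Lemma 3.1 to $g$ with $b=s_l$ and $\lambda=2$, and bound the contribution of $v$ by the Cauchy–Schwarz inequality. This gives
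$$
|\langle e,s_le_{j'T}\rangle_\mu|\le\big(C2^{-\Delta}+C_\Delta\varepsilon\big)A.\tag{13}
$$

**Step 4 (Recent corrections).** By (4), with $i(p)=\lceil p/T\rceil-1$,
$$
s_l(e_{j'T}-e_l)=G_{j,l}+\sum_{i=j'}^{j-1}\frac{s_l}{s_{(i+1)T}}G_{i,(i+1)T}+\frac1T\sum_{p=j'T+1}^{l}s_lb_pG_{i(p),p}.
$$
Let $l'=l-\lceil\delta T\rceil$. Then $l-l'\le2\delta T$ and $l'\ge jT$.

Replace the first term by $G_{j,l'}$. By (2) and (11), this changes the inner product with $e$ by at most $C\sqrt\delta A$. Next discard the terms with $p>l'$ from the last sum. By the $L^2(\mu)$ bound in (11), this costs at most $C\delta A$.

The remaining coefficients sum to at most $2(\Delta+1)$. Each remaining term is a product $bG$ with $\|b\|_{1,h}\le C$ and
$$
\|G\|_\mu+T^{-1/2}\|G\|_{\mathcal H_H}\le C2^{\beta\Delta}A\quad\text{for some }H\ge2^\delta h.
$$
Apply (6) and Lemma 3.1 with $\lambda=2^{\delta/2}$. We conclude that
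$$
|\langle e,s_l(e_{j'T}-e_l)\rangle_\mu|\le\big(C\sqrt\delta+C_{\Delta,\delta}\,\varepsilon\big)A.\tag{14}
$$

**Step 5 (Conclusion).** Combining (12), (13) and (14),
$$
a_{j+1}^2\le\big(C2^{-\Delta}+C\sqrt\delta+C_{\Delta,\delta}\,\varepsilon\big)A^2.
$$
Choose $\Delta$, then $\delta$, then $\varepsilon$ so that the bracket is at most $2^{-2\beta}$. Choose $T_0$ and $r_0$ as Lemma 3.1 requires for both values of $\lambda$. None of these choices depends on $j$, so the induction closes. ∎

### B.3 Proof of Theorem 4.1

From here on, constants may depend on $T$. Fix an integer $\beta>\bar\alpha$, and put $p=\beta+1$ and $m=p+3d+2$. Take $T_0$ and $r_0$ from Theorem 3.2 with exponent $p+d+1$. Decrease $r_0$ so that Lemma A.3 applies with order $p$ and $\eta=1$.

**Step 1 (Uniform decay).** We claim that, for $0\le j\le J$,
$$
\|\Phi_{j,J}u\|_\Omega\le C2^{-\beta(J-j)}\|u\|_{m,2^{-j}}.\tag{15}
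$$
By dilation it suffices to treat $j=0$ and $\|u\|_{C^m}\le1$. Let $h=2^{-J}$ and fix $x_0\in\Omega$.

For $W(x)=e^{|x-x_0|}$, summing the Gaussian tail over cubes gives $S_lW\le CW$ on $\Omega$. Hence, if $w$ vanishes on $B(x_0,R)$,
$$
|\Phi_{0,J}w(x_0)|\le(1+C)^{TJ}e^{-R}\|w\|_\Omega.
$$
For $R=C'(J+1)$ with $C'$ large, this is at most $h^\beta\|w\|_\Omega$. We may therefore replace $u$ by $e_0=\chi u$, where $\chi$ is a smooth cutoff equal to one on $B(x_0,R)$ and supported in $B(x_0,R+1)$.

Now $\|e_0\|_{H^m}\le CR^{d/2}$. Theorem 3.2 and (10) give $\|e_l\|_\mu\le CR^{d/2}h_l^{p+d+1}$ for $l\le TJ$. Since $e_{TJ}=e_0-\sum_{l<TJ}S_le_l$, Lemma A.1(a) gives
$$
\sup_{B(x_0,h)}|\nabla^pe_{TJ}|\le C+C\sum_{l<TJ}h_l^{-p-k/2}\|e_l\|_\mu\le CR^{d/2}.
$$

We finish with a sampling inequality in the manner of Narcowich et al. (2005). Let $\pi$ be the Taylor polynomial of $e_{TJ}$ at $x_0$ of degree $p-1$. After dilation, Lemma A.3 with $v=0$ gives
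$$
|e_{TJ}(x_0)|=|\pi(x_0)|\le Ch^{-k/2}\|\pi1_{B(x_0,h)}\|_\mu\le Ch^{-k/2}\|e_{TJ}\|_\mu+CR^{d/2}h^p\le CR^{d/2}h^p.
$$
As $R^{d/2}h\le C$, this proves (15).

**Step 2 (Weights).** For $0\le j\le J$, telescoping gives
$$
\Phi_{0,J}=\Phi_{j,J}-\sum_{i<j}\Phi_{i+1,J}(I-\Phi_{i,i+1}).\tag{16}
$$
The operator $I-\Phi_{i,i+1}$ is a signed sum of fewer than $2^T$ nonempty products of smoothers from block $i$. By Lemma A.1(a),
$$
\|(I-\Phi_{i,i+1})w\|_{m,2^{-i-1}}\le C\min\big\{\|w\|_{L^\infty(\mu)},\,2^{ik}\|w\|_{L^1(\mu)}\big\}.\tag{17}
$$
Take $j=J$ in (16), and apply (15) and (17). This gives
$$
\|(I-\Phi_{0,J})w\|_\Omega\le C\min\big\{\|w\|_{L^\infty(\mu)},\,h^{-k}\|w\|_{L^1(\mu)}\big\}.
$$
Since $\hat f_{TJ}=(I-\Phi_{0,J})Y$, these are the two bounds on the weights.

**Step 3 (Bias).** Let $\|f\|_{C^\alpha}\le1$. Write $f=\sum_{j\ge0}f_j$, with $f_0=f*\rho$ and $f_j=f*(\rho_{2^{-j}}-\rho_{2^{1-j}})$. Taylor's theorem and Bernstein's inequality for band-limited functions give $\|f_j\|_{m,2^{-j}}\le C2^{-\alpha j}$.

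For $j\le J$, equations (15)–(17) give $\|\Phi_{0,J}f_j\|_\Omega\le C2^{-\alpha j}2^{-\beta(J-j)}$. For $j>J$, Step 2 gives $\|\Phi_{0,J}f_j\|_\Omega\le C2^{-\alpha j}$. Since $\beta>\alpha$, the sum over $j$ is at most $C2^{-\alpha J}$. ∎

### B.4 Proof of Theorem 4.2

The design points are almost surely distinct. Let $h=2^{-J}$ and $r=r_0h$, so that $nr^k\ge n^c$ for large $n$.

For each dyadic $t\in[r/4,1]$, take a maximal $t$-separated subset of $\Omega$. It has at most $Ct^{-k}$ points. By Chernoff's inequality, with probability at least $1-Ce^{-n^c}$, all balls $B(z,t)$ and $B(z,5t)$ around these points have empirical mass within a factor of two of their probability.

Every ball centered in $\Omega$ with radius in $[2t,4t]$ lies between two such balls. On this event, the empirical measure is therefore $r$-regular with a constant depending only on $c_0$ and $k$. We take $T_0$ and $r_0$ from Theorem 4.1 for that constant.

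On the event, Theorem 4.1 bounds the conditional bias by $Ch^\alpha$. It bounds the conditional variance by
$$
\sigma^2\sum_iw_i(x)^2\le C/(nh^k).
$$
Off the event, we still have $\sum_i|w_i(x)|\le2^{TJ}\le n^C$, so the contribution to the risk is negligible. The first claim follows.

For the second claim, note that $x\mapsto(w_i(x))_i\in\ell^1$ has Lipschitz constant at most $C2^{TJ}h^{-2}\le n^C$ on $[-1,1]^d$. Apply the sub-Gaussian maximal inequality on an $n^{-C'}$-net of $\Omega$, with $C'$ large. This gives
$$
\mathrm E\sup_{x\in\Omega}\Big|\sum_iw_i(x)\xi_i\Big|^2\le\frac{C\log n}{nh^k}.
$$
Adding the squared bias completes the proof. ∎

### B.5 Proof of Theorem 5.1

**Step 1 (Two families of designs).** Let $P_0$ be the law of $x=\sum_{j\ge1}\omega_j5^{-j}$, with independent digits uniform on $\{0,2,4\}$. It satisfies (R1) with $k=\log3/\log5$. Define
$$
\varphi_1(x)=\sum_{j\ge1}1_{\{\omega_j=2\}}5^{-j}.
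$$
If two points first differ in digit $j$, their distance is at least $5^{-j}$. Hence $\varphi_1$ is $\frac54$-Lipschitz.

Choose $g=5^{-N}\asymp n^{-1/(2+k)}$. Let $I$ be the cell $\{\omega_1=\dots=\omega_{N-1}=0,\ \omega_N=2\}$, which has mass $g^k$. Put $\psi=g1_I$ and $\varphi_2=\varphi_1+\psi$. Then $\psi$ is $1$-Lipschitz and $\varphi_2$ is $3$-Lipschitz.

Take $z_0$ from Lemma A.4. For $p\in\{1,2\}$ and $z\in[z_0/2,z_0]$, let $P^{p,z}$ be the law of $(x,z\varphi_p(x))$. It satisfies (R1), being a bi-Lipschitz image of $P_0$.

To check (R2), fix the first $j-1$ digits. The image of the resulting cell has diameter $O(5^{-j})$. Consider its three points whose digits after the $j$th are zero. Two of their differences are $5^{-j}(4,0)$ and either $5^{-j}(2,z)$ or $5^{-j}(2,2z)$. So the cell has width at least $c5^{-j}$ in every direction. Thus all $P^{p,z}$ lie in $\mathcal P(k,c_0)$ for an absolute constant $c_0$.

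**Step 2 (Consequences of small risk).** Let $F^{p,z}$ and $\hat F^{p,z}$ be the operators of Section A.3 for $\varphi_p$. Put $M=(1+\Gamma)C^L$ for a large absolute constant $C$. We may assume $M\le n^{1/100}$, since otherwise the conclusion holds. As $1/(2+k)<0.38$, the sampling error in Lemma A.4(b) is then $o(gn^{-\varepsilon})$.

Under $P^{p,z}$, the regression function is $z\varphi_p$. The assumed risk bounds both the mean squared conditional bias and $\mathrm E\sum_iw_i(x)^2$ by $Cg^2n^{-2\varepsilon}$. By the Cauchy–Schwarz inequality,
$$
\mathrm E|\hat F^{2,z}\psi(x)|\le g\Big(\mathrm E\sum_iw_i(x)^2\Big)^{1/2}(ng^k)^{1/2}\le Cgn^{-\varepsilon}.
$$
Passing to the population operators, for all $x$ and all $z\in[z_0/2,z_0]$,
$$
|F^{p,z}\varphi_p(x)-\varphi_p(x)|+|F^{2,z}\psi(x)|\le Cgn^{-\varepsilon}.\tag{18}
$$

**Step 3 (Analytic continuation).** Write $[u]=(u(2g)-u(0))/g$, so that $[\varphi_1]=1$ and $[\varphi_2]=2$. Define
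$$
Q(z)=[F^{2,z}\varphi_1]-[F^{1,z}\varphi_1]-1.
$$
By Lemma A.4(a), $Q$ is holomorphic with $|Q|\le M$ on $|z|<2z_0$. By (18) and $\varphi_1=\varphi_2-\psi$, we have $|Q|\le Cn^{-\varepsilon}$ on $[z_0/2,z_0]$. At $z=0$ the two operators coincide, so $Q(0)=-1$.

The two-constants theorem (Ransford, 1995, Section 4.3) now gives
$$
1=|Q(0)|\le(Cn^{-\varepsilon})^{\theta}M^{1-\theta}.
$$
Here $\theta\in(0,1)$ is the harmonic measure at zero of the slit $[z_0/2,z_0]$ in the slit disc, which is an absolute constant. Hence $\log M\ge c\varepsilon\log n$ for large $n$, which is the claim. ∎

### B.6 Proof of Theorem 5.2

We may assume $\varepsilon\le1/10$. Suppose the claim fails along a sequence $n\to\infty$.

**Step 1 (A design adapted to the bandwidths).** Let $g=n^{-1/3}$. By the pigeonhole principle, $(gn^{-\varepsilon/2},g]$ contains an interval $(r,R]$ with $R/r=n^{\varepsilon/(2L+2)}$ that contains none of the bandwidths.

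Fix $\tau\in(0,1)$, to be chosen in terms of $L$ and $B$. Let $N(x)$ be the number of bandwidths $h>R$ with $|x|\le\tau\bar h$, where $\bar h=\min(h,1)$. Let $F^\theta$ be the population scheme for the density proportional to $e^{\theta N(x)}$ on $[-1,1]$. For $\theta\in[0,1/L]$, this density takes values in $[1/6,2]$.

Let $\psi$ be $1$-Lipschitz, equal to $x$ on $[-g,g]$, and zero outside $[-2g,2g]$. Put $u(x)=x-\psi(x)$. The argument for (18), using Lemma A.4 with $z=0$, gives $|F^\theta u(x)-x|=O(gn^{-\varepsilon})$ for $\theta\in[0,1/L]$. Hence
$$
Q_n(\theta)=\frac{F^\theta u(r)-F^\theta u(0)}r\longrightarrow1\qquad(0\le\theta\le1/L).
$$

**Step 2 (Analytic continuation).** On the strip $|\operatorname{Im}\theta|<1/L$, the argument of $e^{\theta N}$ lies in $(-1,1)$. Each denominator therefore has modulus at least $\cos1$ times the integral of the absolute value of its integrand. With $p_x$ the normalized kernel density,
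$$
(S_hv)'(x)=\frac1{2h^2}\iint(y-y')\big(v(y)-v(y')\big)p_x(y)p_x(y')\,dy\,dy'.\tag{19}
$$
So the $Q_n$ are holomorphic and locally uniformly bounded on the strip. By Vitali's theorem, $Q_n(\theta)\to1$ throughout the strip.

**Step 3 (Failure at a concentrated design).** Take $\theta=3\log(1/\tau)$. The density varies by a factor of at most $e^{L\theta}$. Gaussian tail bounds then give
$$
\int(y-x)^2p_x(y)\,dy\le\Lambda h^2,\qquad \Lambda=C(1+L\theta).
$$
By (19), each average multiplies the global Lipschitz constant by at most $\Lambda$.

Suppose $h>R$ and $|x|\le R$. The density at every point of $[-\tau\bar h,\tau\bar h]$ is at least $e^\theta$ times the density at every point outside. Thus
$$
\int y^2p_x(y)\,dy\le\tau^2h^2+Ch^2e^{-\theta}/\tau\le C\tau^2h^2.
$$
By (19), $|(S_hv)'(x)|\le C\tau^2\operatorname{Lip}(v)$.

Suppose instead that $h\le r$. Since $R/h\to\infty$, (19) bounds $|(S_hv)'(x)|$ by $\Lambda$ times the Lipschitz constant of $v$ on $[x-\frac R{2L},x+\frac R{2L}]$, plus $o(1)\operatorname{Lip}(v)$.

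The function $u$ is $2$-Lipschitz and vanishes on $[-R,R]$. By induction, after any $i\le L$ averages its Lipschitz constant on $|x|\le R(1-\frac i{2L})$ is at most $C\tau^2\Lambda^i+o(1)$. Since $r\le R/2$ for large $n$,
$$
\limsup_n|Q_n(\theta)|\le CB\tau^2\Lambda^L.
$$
The constant $\Lambda$ grows only logarithmically in $1/\tau$, so the right side is less than one for small $\tau$. This contradicts Step 2. ∎
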